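# Covariate-free balancing for a matrix exposure and the minimax cost of unmeasured confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balancing methods for a matrix exposure discard covariates when the constraints become too numerous. We ask what is lost if every covariate is discarded. The exposure has a fixed size and follows a Gaussian linear assignment model. Its entries act additively, and the unobserved covariates may modify every effect. We construct signed weights that depend on the exposure alone and balance all functions of the covariates for each nonlinear entrywise contrast. Exact weights of finite variance exist for entry $j$ if and only if $\omega_j^2+2h_j<1$, where $\omega_j^2$ is the confounded variance of the entry and $h_j$ is its leverage. Beyond this threshold, a weighted Euclidean relaxation attains the optimal rate exponent. The minimax squared error for the nonlinear part of a $\tau$-smooth causal effect function is $n^{-\min\{2\tau/(2\tau+1),\gamma\}+o(1)}$, where $\gamma$ is determined by an explicit matrix inequality in hyperbolic tangents. Observing all covariates raises the exponent by a factor of at most $1/(1-\max_jh_j)$. Under a rank condition, a broadcasted causal effect function is recovered up to its intercept.

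**Keywords**: causal inference, matrix treatment, balancing weights, unmeasured confounding, minimax rate.

## 1 Introduction

Observational studies often record an exposure as a table, such as weekly hours of instruction by age group and subject. Confounding is commonly removed by weights that balance the covariates exactly (Hainmueller, 2012; Ai et al., 2021) or approximately (Wang and Zubizarreta, 2020). Chen and Zhou (2023) adapted this approach to a matrix exposure. They control a single weighted Euclidean imbalance and then fit the broadcasted model of Zhou et al. (2020).

When the imbalance cannot be controlled, their Algorithm 2 drops covariates. Their outcome model is a sum of functions of single entries, so it needs balance only for such functions. The entries also share their confounders, and hence carry information about them. This suggests a question: *can the covariates be balanced without being observed, and at what statistical cost?*

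Wang and Blei (2019) proposed inferring a shared confounder from multiple treatments, and D'Amour (2019) showed that this does not identify effects in general. Miao et al. (2023) obtain identification from auxiliary variables, or by assuming that at least half of the confounded treatments have no effect. Saha et al. (2026) treat a categorical confounder, and Jung (2026) balances through proxies. The closest estimation result is that of Scheidegger et al. (2024) for additive effects. There the confounder enters the outcome linearly and modifies no effect, the number of treatments diverges, and the optimal rate is left open. To our knowledge, no minimax rate is known for a fixed number of active treatments with a continuous hidden effect modifier.

This paper makes three contributions. First, exact covariate-free weights are given explicitly, with a sharp threshold for finite variance. Second, the minimax exponent is determined for arbitrarily strong confounding and compared with the exponent when all covariates are observed. Third, the broadcasted structure is used to recover linear terms that are otherwise unidentified.

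Several ingredients come from earlier work. Arkhangelsky and Imbens (2024) condition on a sufficient statistic for a hidden confounder. McCaffrey et al. (2013) use weights that are correct in conditional expectation. Guo and Zhang (2022) study additive models through Hermite expansions and Schur products. Khan and Tamer (2010) show that weak overlap slows convergence. Our matching of bounds follows the principle of Donoho (1994), and Hermite perturbations of normal mixtures appear in the lower bounds of Kim (2014) and Polyanskiy and Wu (2021).

Section 2 treats exact balance. Section 3 develops approximate balance and the estimators, and Section 4 gives their rates. Section 5 applies the results to a design of Chen and Zhou, and Section 6 concludes. Proofs are in the Appendix.

## 2 Preliminary

### 2.1 Notation and assumptions

Let $T\in\mathbb R^m$ be the vectorized $p\times q$ exposure, so $m=pq$. Let $X\in\mathbb R^J$ be the covariates and $Y(t)$ the potential outcomes. The dimensions are fixed. We observe $n$ independent copies of $(T,Y)$ only, and the causal effect function is $s(t)=\mathbb EY(t)$.

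**Assumption 1 (Ignorability and SUTVA).** The law of $Y$ given $(T,X)=(t,x)$ is the law of $Y(t)$ given $X=x$.

**Assumption 2 (Linear assignment).** $T=AX+E$, where $X\sim N(0,I_J)$ and $E\sim N(0,I_m)$ are independent and $A\ne0$ is unknown.

**Assumption 3 (Entrywise effects).** $\mathbb E(Y(t)\mid X=x)=\sum_{j=1}^m\mu_j(t_j,x)$.

After standardizing $X$, these hold in all six simulation scenarios of Chen and Zhou (2023).

Write $AA'=P\Gamma P'$, where $P$ is $m\times k$ with orthonormal columns and $\Gamma\succ0$. Let $a_j'$ be the $j$th row of $P$, and set

$$Q=I-PP',\qquad U=P'AX,\qquad V=P'T,\qquad Z=QT,$$

$$h_j=|a_j|^2,\qquad \sigma_j^2=1-h_j,\qquad \omega_j^2=a_j'\Gamma a_j .$$

Then $U\sim N(0,\Gamma)$, $V\mid X\sim N(U,I_k)$, and $Z=QE$ is independent of $(V,X)$. We call $h_j$ the leverage of entry $j$, and $\omega_j^2=\operatorname{Var}(T_j)-1$ its confounded variance.

**Assumption 4 (Shared confounding).** The entrywise square $Q\circ Q$ is nonsingular.

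This is the local identification condition of factor analysis (Anderson and Rubin, 1956), and it forces $\sigma_j>0$. It holds if $\max_jh_j<1/2$, because $\sum_{i\ne j}Q_{ij}^2=h_j(1-h_j)<Q_{jj}^2$ in that case.

Let $L_d$ be the orthonormal Legendre polynomials on $[0,1]$. Put

$$b_{jd}(x)=\int_0^1\mu_j(t,x)L_d(t)\,dt,\qquad b_{jd}=\mathbb Eb_{jd}(X),\qquad b_d=(b_{jd})_{j\le m}.$$

Errors are measured in the norm $\|\cdot\|$ of $L^2([0,1]^m)$. On this cube,

$$s(t)=\bar s+\sum_jb_{j1}L_1(t_j)+s^\perp(t),\qquad s^\perp(t)=\sum_j\sum_{d\ge2}b_{jd}L_d(t_j).$$

The slopes $P'b_1$ are not identified, as in D'Amour's example. Indeed, for $\lambda$ in the range of $P$ there is a linear function $l(X)$ with $\mathbb E(l(X)\mid T)=\lambda'T$. The outcomes $s(t)+l(X)$ and $s(t)+\lambda't+\varepsilon$ then give the same law of $(T,Y)$, for a suitable independent normal $\varepsilon$. We therefore begin with the nonlinear part $s^\perp$.

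### 2.2 Exact balancing without covariates

A weight $W=W(T)$ *balances $(j,d)$ exactly* if

$$\mathbb E\{W\phi(T)\eta(X)\}=\mathbb E\eta(X)\int_0^1\phi_jL_d\tag{1}$$

for all bounded $\eta$ and all bounded additive $\phi(t)=\sum_i\phi_i(t_i)$. This is the balancing equation (2) of Chen and Zhou, restricted to entrywise functions and with a signed target.

Let $\xi_j=Z_j/\sigma_j$, so that $T_j=a_j'V+\sigma_j\xi_j$. Let $\Xi$ be the correlation matrix of $\xi$, and $\Xi^{\circ\ell}$ its $\ell$th entrywise power. Let $H_\ell$ be the orthonormal Hermite polynomials for the standard normal density $\varphi$. For $d\ge1$ define

$$c_{jd\ell}(v)=\int_0^1L_d(t)H_\ell\Big(\frac{t-a_j'v}{\sigma_j}\Big)dt,\qquad
W_{jd}=\sum_{\ell\ge2}c_{jd\ell}(V)\sum_{i=1}^m\big[(\Xi^{\circ\ell})^{-1}\big]_{ji}H_\ell(\xi_i).\tag{2}$$

For the slopes, define the vector $W_*=Q(W_{j1})_{j\le m}+Z/\sqrt{12}$.

**Proposition 1.** Under Assumptions 2 and 4, the series (2) converges in $L^2$ conditionally on $V$. For every additive $\phi$ of polynomial growth and every $d\geq 2$,

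$$\mathbb E\{W_{jd}\phi(T)\mid V,X\}=\int_0^1\phi_jL_d,\qquad
\mathbb E\{W_*\phi(T)\mid V,X\}=Q\Big(\int_0^1\phi_jL_1\Big)_{j\le m}.\tag{3}$$

For every integer $M\ge0$ there is a constant $C$ such that, for all $d\geq1$,

$$\mathbb E\{W_{jd}^2(1+|Z|^2)^M\mid V\}\le C\exp\Big\{\frac{(a_j'V)^2}{2\sigma_j^2}+C|a_j'V|\Big\}.\tag{4}$$

**Theorem 1.** Let Assumptions 2 and 4 hold, and let $d\ge2$. A square-integrable function of $T$ that balances $(j,d)$ exactly exists if and only if

$$\omega_j^2+2h_j<1.$$

In that case $W_{jd}$ has the smallest variance among all such functions.

Both results are proved in Appendix A.1. For comparison, a Gaussian integral shows that the stabilized weight $f(T)/f(T\mid X)$ has finite variance only if every canonical correlation of $T$ and $X$ is below $1/2$, that is, if $\Gamma\prec I/3$. That condition restricts the confounding of the whole matrix, whereas Theorem 1 restricts one entry.

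## 3 Methodology

### 3.1 Weighted Euclidean balancing without covariates

Beyond the threshold, we multiply $W_{jd}$ by a function $g(V)$, which we call a taper. By (3), this replaces $\mathbb E\eta(X)$ in (1) by $\mathbb E\{G(U)\eta(X)\}$, where

$$G(u)=\mathbb E\{g(V)\mid U=u\}.$$

The imbalance in every function of the covariates is thus governed by $1-G$, which can be computed without seeing $X$. We choose $g$ to solve

$$\min_g\ \mathcal I(g)+\epsilon\,\mathcal V(g),\qquad
\mathcal I(g)=\int(1-G(u))^2e^{-u'\alpha u}du,\qquad
\mathcal V(g)=\int g(v)^2e^{v'\beta v}dv.\tag{5}$$

Here $\mathcal I$ is a weighted squared Euclidean imbalance, and $\mathcal V$ controls the variance. Functions of symmetric matrices are defined through their eigenvalues.

**Theorem 2.** Let $\alpha\succ0$ and $\beta$ be symmetric $k\times k$ matrices, and put $S=(I+\alpha)^{1/2}$. Suppose that $S(I+\beta)S\succ I$, and define $\Theta\succ0$ by $\cosh^2\Theta=S(I+\beta)S$. Then (5) has a unique solution for each $\epsilon>0$. If $\gamma\in(0,1]$ satisfies

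$$\tanh(\gamma\Theta)\tanh\Theta\prec I-S^{-2},$$

the minimum is at most $C\epsilon^\gamma$, with $C$ continuous in $(\alpha,\beta)$.

The proof, in Appendix A.2, gives the solution as a Hermite series. For entry $j$ and a small $\iota>0$, we use

$$\alpha=(1-\iota)\Gamma^{-1},\qquad \beta=\beta_j+\iota I,\qquad
\beta_j=\tfrac12\big\{a_ja_j'/\sigma_j^2-(I+\Gamma)^{-1}\big\}.\tag{6}$$

### 3.2 Causal effect estimation

**Algorithm 1.** Estimation of $s^\perp$ at smoothness $\tau$.

1. On the first half of the sample, compute the eigenpairs $(\hat\lambda_i,\hat e_i)$ of the average of $TT'$. Estimate $AA'$ by $\hat\Omega=\sum_{\hat\lambda_i>1+n^{-1/4}}(\hat\lambda_i-1)\hat e_i\hat e_i'$.
2. Compute $V$, the weights (2) and the matrices (6) from $\hat\Omega$.
3. For each $j$ and each $l\ge1$ with $\epsilon_l=2^{l(2\tau+1)}/n\le1$, let $g_{jl}$ solve (5) with $\epsilon=\epsilon_l$.
4. For $2^l\le d<2^{l+1}$, let $\hat b_{jd}$ be the average of $g_{jl}(V)W_{jd}Y$ over the second half. Set the remaining coefficients to zero.

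Output $\hat s^\perp(t)=\sum_j\sum_{d\ge2}\hat b_{jd}L_d(t_j)$, or zero if a step is undefined.

Now suppose that $s$ is broadcasted on the cube:

$$s(t)=c+\sum_{r=1}^R\sum_{j=1}^mB_{rj}f_r(t_j),\tag{7}$$

with $R$ known. The coefficient matrices are vectorized as $B_r\in\mathbb R^m$ and need not have rank one. Every $b_d$ with $d\geq1$ lies in $\mathcal B=\operatorname{span}(B_1,\dots,B_R)$, so the nonlinear coefficients reveal a space that contains the slopes.

Let $\hat{\mathcal B}$ be the leading $R$-dimensional eigenspace of $\sum_{d\ge2}\hat b_d\hat b_d'$. Let $\hat z$ be the second-half average of $g_*(V)W_*Y$, with the taper $g_*$ specified in Appendix A.5. With $\hat Q$ computed from $\hat\Omega$, put

$$\hat b_1=\arg\min_{b\in\hat{\mathcal B}}|\hat Qb-\hat z|,\qquad
\hat s(t)=\sum_j\hat b_{j1}L_1(t_j)+\hat s^\perp(t).$$

## 4 Theoretical properties

**Assumption 5.** For some $\tau>0$ and an integer $M\ge1$:

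(i) $\mathbb E\{Y(t)^2\mid X=x\}\le M(1+|t|^2+|x|^2)^M$;

(ii) the Hölder norm of order $\tau$ of each $\mu_j(\cdot,x)$ on $[0,1]$ is at most $M(1+|x|^2)^M$.

No smoothness in the covariates is required. Fix $A$ satisfying Assumptions 2 and 4, and let $\mathcal M$ be the class of outcome laws satisfying Assumptions 1, 3 and 5 with given $\tau$ and $M$. Put $\rho=2\tau/(2\tau+1)$, the exponent of a randomized experiment.

Define $\Theta_j\succ0$ and the exponents by

$$\begin{gathered}
\cosh(2\Theta_j)=(I+\Gamma^{-1})^{1/2}(I-a_ja_j')^{-1}(I+\Gamma^{-1})^{1/2},\\
\gamma_j=\max\big\{x\in(0,1]:\ \tanh(x\Theta_j)\tanh\Theta_j\preceq(I+\Gamma)^{-1}\big\},\qquad \gamma=\min_j\gamma_j .
\end{gathered}\tag{8}$$

**Theorem 3.** Without covariates, the minimax squared error for $s^\perp$ is $n^{-\min(\rho,\gamma)+o(1)}$, in the following sense.

(i) Let $0<\gamma'<\gamma$ with $\gamma'\ne\rho$. For sufficiently small $\iota$, Algorithm 1 satisfies, uniformly over $\mathcal M$,

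$$\|\hat s^\perp-s^\perp\|^2=O_p\big(n^{-\min(\rho,\gamma')}\big).$$

(ii) Even if $A$ is known, there is a sequence $\delta_n=\max\{cn^{-\rho},n^{-\gamma-o(1)}\}$, with $c>0$, such that

$$\liminf_{n\to\infty}\ \inf_{\tilde s}\ \sup_{\mathcal M}\ \mathbb P\big(\|\tilde s-s^\perp\|^2\ge\delta_n\big)>0.$$

(iii) Suppose that there is no effect modification, so that $b_{jd}(x)$ is free of $x$ for all $j$ and $d\ge1$. Then Algorithm 1 with the taper $1\{|V|\le1\}/\mathbb P(|V|\le1)$ attains $O_p(n^{-\rho})$, whatever the value of $\gamma$.

The next theorem measures the value of the covariates.

**Theorem 4.** (i) If $X$ is observed and $A$ is known, the minimax squared error for $s^\perp$ is $n^{-\min(\rho,\gamma^0)+o(1)}$ in the same sense, where $\gamma^0=\min_j\min\{1,2/(1+\omega_j^2)\}$.

(ii) We have $\gamma_j=1$ if and only if $\omega_j^2+2h_j\le1$. Otherwise,

$$\frac{2(1-h_j)}{1+\omega_j^2}<\gamma_j<\frac{2}{1+\omega_j^2}.\tag{9}$$

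Thus the covariates do not improve the rate when $\gamma>\rho$, and they strictly improve the exponent when $\gamma<\rho$. The relative loss from ignoring them is at most $\max_jh_j$, which equals $k/(pq)$ for equal leverages. The left side of (9) is the exponent given by trimming large values of $a_j'V$ (Lemma 1 below), so the solution of (5) improves on that bound.

**Theorem 5.** Let Assumptions 1–5 and (7) hold. Suppose that $1,t,f_1,\dots,f_R$ are linearly independent in $L^2[0,1]$, and that $QB_1,\dots,QB_R$ are linearly independent. Put

$$\gamma_*=\gamma\quad\text{if }k=1,\qquad\qquad
\gamma_*=\min_j\min\Big\{1,\frac{2(1-h_j)}{1+\omega_j^2}\Big\}\quad\text{if }k\ge2.$$

For $0<\gamma'<\gamma_*$ with $\gamma'\ne\rho$, and sufficiently small $\iota$,

$$\|\hat s-(s-\bar s)\|^2=O_p\big(n^{-\min(\rho,\gamma')}\big).$$

Without effect modification, the taper of Theorem 3(iii) gives $O_p(n^{-\rho})$.

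It is necessary that $Q$ be injective on $\mathcal B$. If $0\ne\lambda\in\mathcal B$ and $Q\lambda=0$, then $s(t)+\lambda't$ also has the form (7), and the example in Section 2.1 applies.

Theorems 3, 4 and 5 are proved in Appendices A.3, A.4 and A.5.

## 5 Application

We evaluate the formulas in the low-dimensional simulation design of Chen and Zhou (2023). The figures are calculated from (8) and (9); no simulation was run.

Their exposure is $3\times2$, and $X_1+X_2+X_3$ loads equally on four entries. Hence $k=1$ and $\Gamma=16.8$, and those entries have $h_j=1/4$ and $\omega_j^2=4.2$. Formula (8) gives

$$\cosh(2\theta)=\frac{1+1/16.8}{3/4},\qquad \theta\approx0.440,\qquad
\gamma=\frac1\theta\operatorname{artanh}\frac{\coth\theta}{17.8}\approx0.311 .$$

When effect modification is allowed and $\tau\ge1/2$, the exponents are as follows.

| Information and method | Exponent of the squared error |
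|---|---|
| No covariates, trimming bound | 0.288 |
| No covariates, minimax | 0.311 |
| All covariates, minimax | 0.385 |

For a $10\times10$ exposure with equal loadings and the same $\omega_j^2$, (9) gives $\gamma>0.380$. If instead the $3\times2$ design is weakened to $\omega_j^2=0.4$, the exact covariate-free weights have finite variance, while the true stabilized weight does not.

The nonlinear outcomes in their Scenarios 3 and 4 have no effect modification. By Theorem 3(iii), $s^\perp$ can be estimated there at the randomized rate with no covariates. Their coefficient matrix equals their loading matrix, so Theorem 5 does not apply and one slope is unidentified.

## 6 Conclusion and discussion

For entrywise effects, a matrix exposure contains enough information to balance its own confounders. Exact balance with finite variance is possible precisely when $\omega_j^2+2h_j<1$. Approximate balance attains the minimax exponent for the nonlinear part at every strength of confounding.

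The results rely on additivity given the covariates and on Gaussian assignment noise of known variance. The identities (3) hold for any covariate distribution, but the threshold and the exponents use Gaussian tails. Theorem 5 is an upper bound only. In particular, for $k\ge2$ our slope estimator uses one taper for all entries, and we do not know the optimal exponent for the slopes.

## Appendix

Constants $c,C>0$ may change from line to line. In the upper bounds they can be chosen uniformly over a neighbourhood of $(P,\Gamma)$.

### A.1. Proofs of Proposition 1 and Theorem 1

**Proposition 1.** Let $\lambda_0>0$ be the smallest eigenvalue of $\Xi^{\circ2}$. For $\ell\ge2$, the Schur product theorem gives

$$\Xi^{\circ\ell}-\lambda_0I=(\Xi^{\circ2}-\lambda_0I)\circ\Xi^{\circ(\ell-2)}\succeq0.$$

The $2\times2$ principal submatrices of $\Xi^{\circ2}$ give $\Xi_{ij}^2\le1-\lambda_0$ for $i\ne j$. Therefore

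$$\|(\Xi^{\circ\ell})^{-1}-I\|_{\rm op}\le m(1-\lambda_0)^{\ell/2}/\lambda_0.\tag{10}$$

Condition on $(V,X)$, which leaves the law of $\xi$ unchanged. The function

$$\bar W_{jd}=1\{0\le T_j\le1\}\,L_d(T_j)\,\sigma_j/\varphi(\xi_j)$$

of $\xi_j$ has Hermite coefficients $c_{jd\ell}(V)$. By Parseval's identity,

$$\sum_\ell c_{jd\ell}(V)^2=\sqrt{2\pi}\,\sigma_j\int_0^1L_d(t)^2\exp\Big\{\frac{(t-a_j'V)^2}{2\sigma_j^2}\Big\}dt.\tag{11}$$

We have $c_{jd0}=0$ for $d\ge1$ and $c_{jd1}=0$ for $d\ge2$, while $c_{j11}=1/(\sqrt{12}\sigma_j)$. Hence

$$W_{jd}=\bar W_{jd}-c_{jd1}\xi_j+\sum_{\ell\ge2}c_{jd\ell}\sum_i\big[(\Xi^{\circ\ell})^{-1}-I\big]_{ji}H_\ell(\xi_i),\tag{12}$$

and convergence follows from (10) and (11).

Recall that $\mathbb EH_\ell(\xi_i)H_{\ell'}(\xi_{i'})=1\{\ell=\ell'\}\Xi_{ii'}^\ell$. It follows that

$$\mathbb E\{W_{jd}H_\ell(\xi_i)\mid V,X\}=1\{i=j,\ \ell\ge2\}\,c_{jd\ell}.$$

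Let $\hat\phi_{i\ell}$ be the Hermite coefficients of $\phi_i(a_i'V+\sigma_i\,\cdot\,)$. Then

$$\mathbb E\{W_{jd}\phi(T)\mid V,X\}=\sum_{\ell\ge2}c_{jd\ell}\hat\phi_{j\ell}=\int_0^1\phi_jL_d-c_{jd1}\hat\phi_{j1}.$$

This proves the first identity in (3). Since $\mathbb E(Z\mid\xi_j)$ is $\xi_j/\sigma_j$ times the $j$th column of $Q$, we also have $\mathbb E\{Z\phi(T)\mid V,X\}=Q(\hat\phi_{j1}/\sigma_j)_j$. The second identity follows.

For (4), use the conditional $L^2$ norm with weight $(1+|Z|^2)^M$. Each $|Z|^2-\xi_i^2$ is a chi-squared variable independent of $\xi_i$. The recurrence $xH_\ell=\sqrt{\ell+1}H_{\ell+1}+\sqrt\ell H_{\ell-1}$ then bounds the norm of $H_\ell(\xi_i)$ by $C(1+\ell)^{M/2}$. By (10) and Cauchy–Schwarz, the last two terms of (12) have squared norm at most $C$ times (11).

On the support of $\bar W_{jd}$ we have $|\xi_j|\le(1+|a_j'V|)/\sigma_j$. Its squared norm is thus at most $C(1+|a_j'V|)^{2M}$ times (11). Since $\int_0^1L_d^2=1$, (4) follows. ∎

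**Theorem 1.** We have $a_j'V\sim N(0,\omega_j^2+h_j)$. If $\omega_j^2+h_j<\sigma_j^2$, the right side of (4) is integrable, and (3) gives (1).

Conversely, let $W\in L^2$ satisfy (1). For bounded additive $\phi$, the function $\mathbb E\{W\phi(T)\mid V\}-\int_0^1\phi_jL_d$ of $V$ has conditional mean zero given $U$. It vanishes almost surely, by completeness of the normal location family.

Take $\phi$ to be indicators of rational intervals in one entry and compare with (3). This gives $\mathbb E(W-W_{jd}\mid V,T_i)=0$ for every $i$. By (2), $W-W_{jd}$ is then orthogonal to $W_{jd}$ given $V$. Also $\mathbb E(W_{jd}\mid V,T_j)=\bar W_{jd}$, so

$$\mathbb E(W^2\mid V)\ge\mathbb E(W_{jd}^2\mid V)\ge\mathbb E(\bar W_{jd}^2\mid V).$$

All balancing weights have mean zero, so the first inequality proves minimality. The last expression is (11), whose expectation is infinite when $\omega_j^2+h_j\ge\sigma_j^2$. ∎

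### A.2. Proof of Theorem 2

Put $F(u)=e^{-u'\alpha u/2}$ and $f(v)=g(v)e^{v'\beta v/2}$. The objective in (5) is $\|F-Kf\|_2^2+\epsilon\|f\|_2^2$ in $L^2(\mathbb R^k)$, where $K$ has kernel

$$(2\pi)^{-k/2}\exp\big\{-\tfrac12u'S^2u-\tfrac12v'(I+\beta)v+u'v\big\}.$$

Rotate $\mathbb R^k$ so that $\Theta=\operatorname{diag}(\theta)$. Set $x=S_1u$ and $y=S_2v$, with

$$S_1=(\tanh\Theta)^{1/2}S,\qquad S_2=(\sinh\Theta\cosh\Theta)^{1/2}S^{-1}.$$

The exponent of the kernel becomes $-\frac12x'(\coth\Theta)x-\frac12y'(\coth\Theta)y+x'(\sinh\Theta)^{-1}y$.

Let $\psi_\ell$ be the orthonormal Hermite functions on $\mathbb R$. Mehler's formula states that, for scalars,

$$\sum_{\ell\geq0} e^{-\theta(\ell+1/2)}\psi_\ell(x)\psi_\ell(y)=(2\pi\sinh\theta)^{-1/2}\exp\Big\{-\frac{x^2+y^2}{2}\coth\theta+\frac{xy}{\sinh\theta}\Big\}.$$

For $\nu\in\mathbb N_0^k$, write $\psi_\nu$ for the product of Hermite functions. Since $\det(S_1S_2)=\det\sinh\Theta$, we obtain the singular value decomposition

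$$K=\sum_\nu\varsigma_\nu\,e_\nu\otimes\tilde e_\nu,\qquad \varsigma_\nu=e^{-\theta'\nu-\operatorname{tr}\Theta/2},\tag{13}$$

with orthonormal bases $e_\nu(u)=|\det S_1|^{1/2}\psi_\nu(S_1u)$ and $\tilde e_\nu(v)=|\det S_2|^{1/2}\psi_\nu(S_2v)$.

Let $\kappa_\nu=\langle F,e_\nu\rangle$. The unique minimizer is $f=\sum_\nu\varsigma_\nu\kappa_\nu(\varsigma_\nu^2+\epsilon)^{-1}\tilde e_\nu$. The minimum is

$$\sum_\nu\frac{\epsilon\,\kappa_\nu^2}{\epsilon+\varsigma_\nu^2}\le\epsilon^\gamma e^{\gamma\operatorname{tr}\Theta}\sum_\nu\kappa_\nu^2e^{2\gamma\theta'\nu}.\tag{14}$$

It remains to evaluate the last sum. We have $F=e^{-x'\Lambda x/2}$, where

$$\Lambda=(\coth\Theta)^{1/2}(I-S^{-2})(\coth\Theta)^{1/2}.$$

Integrate $F$ against the generating function

$$\sum_\nu\psi_\nu(x)\frac{z^\nu}{\sqrt{\nu!}}=\pi^{-k/4}e^{-|x|^2/2+\sqrt2x'z-z'z/2},$$

and replace $z$ by $e^{\gamma\Theta}z$. This gives

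$$\sum_\nu\frac{\kappa_\nu e^{\gamma\theta'\nu}}{\kappa_0}\frac{z^\nu}{\sqrt{\nu!}}=e^{z'N_\gamma z/2},\qquad
N_\gamma=e^{\gamma\Theta}\{2(I+\Lambda)^{-1}-I\}e^{\gamma\Theta}.\tag{15}$$

For a real symmetric $N$ with $\|N\|_{\rm op}<1$, the coefficients of $e^{z'Nz/2}$ in the basis $z^\nu/\sqrt{\nu!}$ have sum of squares

$$\det(I-N^2)^{-1/2}.\tag{16}$$

Indeed, the sum equals $\pi^{-k}\int_{\mathbb C^k}|e^{z'Nz/2}|^2e^{-|z|^2}dz$, which is invariant under rotations. For diagonal $N$, it factors into series $\sum_l\binom{2l}{l}(N_{ii}/2)^{2l}=(1-N_{ii}^2)^{-1/2}$.

Inversion reverses the order of positive definite matrices. Hence $N_\gamma\succ-I$ is equivalent to $\Lambda\prec\coth(\gamma\Theta)$. This holds for all $\gamma\in(0,1]$, since $\Lambda\prec\coth\Theta$. In the same way,

$$N_\gamma\preceq I\iff\tanh(\gamma\Theta)\preceq\Lambda\iff\tanh(\gamma\Theta)\tanh\Theta\preceq I-S^{-2},\tag{17}$$

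and likewise with strict inequalities. The hypothesis therefore gives $\|N_\gamma\|_{\rm op}<1$. By (14)–(16), the theorem holds with $C=e^{\gamma\operatorname{tr}\Theta}\kappa_0^2\det(I-N_\gamma^2)^{-1/2}$. ∎

### A.3. Proof of Theorem 3

At $\iota=0$ in (6), we have $S^2=I+\Gamma^{-1}$ and $I-S^{-2}=(I+\Gamma)^{-1}$. Moreover,

$$2S(I+\beta_j)S-I=S(I+a_ja_j'/\sigma_j^2)S=\cosh(2\Theta_j)\succ I.$$

Thus the matrix $\Theta$ of Theorem 2 is $\Theta_j$.

**Parts (i) and (iii), with $AA'$ known.** At $\gamma'<\gamma_j$ the matrix inequality in (8) is strict. It stays strict for small $\iota$ and nearby $(P,\Gamma)$. Theorem 2 gives

$$\mathcal I(g_{jl})+\epsilon_l\mathcal V(g_{jl})\le C\epsilon_l^{\gamma'}.\tag{18}$$

We have $|T|^2=|V|^2+|Z|^2$, and $X$ given $V$ is normal with mean linear in $V$. Assumption 5(i) and (4) therefore imply

$$\mathbb E(W_{jd}^2Y^2\mid V)\le C(1+|V|^2)^M\exp\Big\{\frac{(a_j'V)^2}{2\sigma_j^2}+C|a_j'V|\Big\}.\tag{19}$$

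Multiply by $g_{jl}^2$ and integrate against the $N(0,I+\Gamma)$ density. The term $\iota I$ in (6) absorbs the lower-order factors, so

$$\operatorname{Var}(\hat b_{jd})\le C\mathcal V(g_{jl})/n.$$

By (3), $\mathbb E\hat b_{jd}=\mathbb E\{G_{jl}(U)b_{jd}(X)\}$. Jackson's theorem on polynomial approximation gives

$$\sum_{d\ge2^l}b_{jd}(x)^2\le C2^{-2l\tau}(1+|x|^2)^{2M}.$$

By Minkowski's inequality, the bias vector of block $l$ has norm at most

$$C2^{-l\tau}\,\mathbb E\big\{|1-G_{jl}(U)|(1+|U|^2)^M\big\}\le C2^{-l\tau}\,\mathcal I(g_{jl})^{1/2}.$$

The last step is Cauchy–Schwarz, using $\alpha\prec\Gamma^{-1}$.

The block has $2^l$ coefficients, and $2^l/n=2^{-2l\tau}\epsilon_l$. By (18), its mean squared error is at most $C2^{-2l\tau}\epsilon_l^{\gamma'}$. The omitted blocks contribute at most $Cn^{-\rho}$. Summing a geometric series,

$$\mathbb E\|\hat s^\perp-s^\perp\|^2\le Cn^{-\rho}+Cn^{-\gamma'}\sum_{l:\,\epsilon_l\le1}2^{l(2\tau+1)(\gamma'-\rho)}\le Cn^{-\min(\rho,\gamma')}.\tag{20}$$

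In part (iii), $\mathbb Eg(V)=1$ and $b_{jd}(x)$ is constant. Each computed coefficient is then unbiased, with variance at most $C/n$ by (19). The total mean squared error is at most $Cn^{-\rho}$.

**Estimated $AA'$.** Write $\Omega=AA'$. The first-half second moment matrix is $I+\Omega+O_p(n^{-1/2})$, so $\hat\Omega$ has rank $k$ with probability tending to one.

Choose a Lipschitz function that vanishes near $1$ and equals $\sqrt{\lambda-1}$ near the other eigenvalues of $I+\Omega$. It maps $I+\Omega$ to $\Omega^{1/2}$. With probability tending to one, it maps the sample matrix to $\hat\Omega^{1/2}$. Lipschitz functions of symmetric matrices are Lipschitz in Frobenius norm, so

$$\|\hat\Omega^{1/2}-\Omega^{1/2}\|_F=O_p(n^{-1/2}).$$

Append independent dummy covariates so that $J\ge m$, and write $A=\Omega^{1/2}A_0$ with $A_0A_0'=I_m$. Condition on the first half. Let $\hat{\mathbb P}$ be the law of the second half when $A$ is replaced by $\hat\Omega^{1/2}A_0$, keeping the laws of $X$ and of $Y$ given $(T,X)$.

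The function $s$ is unchanged under $\hat{\mathbb P}$, and the weights are correctly specified, so (20) holds under that law. Also

$$\mathrm{KL}(\mathbb P,\hat{\mathbb P})\le n\|\hat\Omega^{1/2}-\Omega^{1/2}\|_F^2=O_p(1).$$

Let $\mathcal E$ be the event that the squared error exceeds $\lambda$ times the claimed rate. Markov's inequality gives $\hat{\mathbb P}(\mathcal E)\le C/\lambda$. By the data-processing inequality, for $\lambda>C$,

$$\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P,\hat{\mathbb P})+\log2}{\log(\lambda/C)}.$$

This bound does not depend on the outcome law. Letting $\lambda\to\infty$ proves (i) and (iii).

**Part (ii).** We use outcomes in $\{-1,1\}$ and compare each model with the one of conditional mean zero. The Kullback–Leibler divergence per observation is at most the chi-squared divergence, which is $\mathbb E\{\mathbb E(Y\mid T)^2\}$. Fix a nonzero $\chi\in C_c^\infty(0,1)$ orthogonal to affine functions, scaled to have a sufficiently small Hölder norm.

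*Step 1: the term $n^{-\rho}$.* Take $D=\lceil n^{1/(2\tau+1)}\rceil$ and the conditional means

$$D^{-\tau}\sum_{i=0}^{D-1}w_i\,\chi(Dt_1-i),\qquad w\in\{0,1\}^D.$$

Each equals its own nonlinear part. The Varshamov–Gilbert bound supplies at least $2^{D/8}$ of them at pairwise squared distance at least $cD^{-2\tau}$. Their sample divergences from the zero model are at most $n\|\chi\|_\infty^2D^{-2\tau}\le\|\chi\|_\infty^2D$. Fano's inequality gives the bound $cn^{-\rho}$ (Tsybakov, 2009, Chapter 2). This step remains valid if $X$ is observed.

It remains to treat $\gamma=\gamma_j<1$. We use the notation of Appendix A.2 with $\iota=0$.

*Step 2: a large Hermite coefficient.* By (17) and the maximality of $\gamma_j$, we have $\|N_\gamma\|_{\rm op}=1$, and $N_\gamma$ has a unit eigenvector $w$ with eigenvalue $1$. Put $\tilde\kappa_\nu=\kappa_\nu e^{\gamma\theta'\nu}/\kappa_0$ and $|\nu|=\sum_i\nu_i$. Let $\ell$ be large and even. Applying (16) to $(1-1/\ell)N_\gamma$ gives

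$$\sum_{|\nu|=\ell}\tilde\kappa_\nu^2\le4\ell^{k/2}.\tag{21}$$

Restrict (15) to multiples of $w$ and compare terms of degree $\ell$:

$$\sum_{|\nu|=\ell}\tilde\kappa_\nu\,w^\nu\sqrt{\ell!/\nu!}=\Big\{2^{-\ell}\binom{\ell}{\ell/2}\Big\}^{1/2}\ge(\ell+1)^{-1/2}.\tag{22}$$

The numbers $w^{2\nu}\ell!/\nu!$ are multinomial probabilities. Let $\bar\theta=\sum_iw_i^2\theta_i>0$. By Hoeffding's inequality, the indices with $|\theta'\nu-\bar\theta\ell|>\ell^{2/3}$ have total probability at most $2e^{-c\ell^{1/3}}$. By (21) and Cauchy–Schwarz, they contribute $o(\ell^{-1/2})$ to (22).

At most $(\ell+1)^k$ indices remain, so one of them has $|\tilde\kappa_\nu|\ge\frac12(\ell+1)^{-k-1/2}$. For this index,

$$|\kappa_\nu|\ge e^{-\gamma\bar\theta\ell-C\ell^{2/3}},\qquad \varsigma_\nu\le e^{-\bar\theta\ell+\ell^{2/3}}.\tag{23}$$

*Step 3: two indistinguishable models.* Let $\zeta(u)=\psi_\nu(S_1u)$. Hermite functions are bounded by $\pi^{-1/4}$ (Indritz, 1961), so $|\zeta|\le1$. The conditional mean $\chi(t_j)\zeta(U)$ therefore defines a member of $\mathcal M$. For this model $s^\perp=\chi(t_j)\,\mathbb E\zeta(U)$. The density of $U$ is proportional to $F$, so

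$$\|s^\perp\|=c|\kappa_\nu|.$$

Let $f_V$ be the density of $V$. Bayes' formula and (13) give

$$\mathbb E\{\zeta(U)\mid T\}=C\,\varsigma_\nu\,\tilde e_\nu(V)\,e^{V'\beta_jV/2}/f_V(V).$$

Also $\mathbb E\{\chi(T_j)^2\mid V=v\}\le C\exp\{-(a_j'v)^2/(2\sigma_j^2)+C|v|\}$. By the definition of $\beta_j$, the quadratic exponents cancel, and

$$\mathbb E\{\mathbb E(Y\mid T)^2\}\le C\varsigma_\nu^2\int\tilde e_\nu(v)^2e^{C|v|}dv\le C\varsigma_\nu^2e^{C\sqrt\ell}.$$

The last step applies, in each coordinate, the Laguerre identity

$$\int\psi_l(y)^2e^{\lambda y}dy=e^{\lambda^2/4}\sum_{i=0}^l\binom li\frac{(\lambda^2/2)^i}{i!}\le e^{\lambda^2/4+|\lambda|\sqrt{2l}}.$$

Choose an even $\ell$ with $2\bar\theta\ell=\log n+(\log n)^{3/4}+O(1)$. By (23), the sample divergence from the zero model tends to zero, while $\|s^\perp\|^2\ge n^{-\gamma-o(1)}$. By Pinsker's inequality, every estimator errs by at least $\|s^\perp\|/2$ with probability at least $1/2-o(1)$ under one of the two models. ∎

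### A.4. Proof of Theorem 4

**Lemma 1.** Let $N$ be standard normal and $r\ge0$. Let $0<\gamma'<\gamma''<\min\{1,2/(1+r)\}$. For $0<\epsilon\le1$, put $\mathcal E=\{N^2\le\gamma''\log(1/\epsilon)\}$. Then, for every fixed $C_0$,

$$\big[\mathbb E\{1_{\mathcal E^c}(1+|X|^2)^M\}\big]^2+\epsilon\,\mathbb E\{1_{\mathcal E}\,e^{rN^2/2+C_0|N|}\}\le C\epsilon^{\gamma'}.$$

*Proof.* We have $\mathbb P(\mathcal E^c)\le2\epsilon^{\gamma''/2}$, so Hölder's inequality bounds the first term. On $\mathcal E$ we have $\epsilon\le\epsilon^{\gamma''}e^{-(1/\gamma''-1)N^2}$. Since $r/2-(1/\gamma''-1)<1/2$, the second term is at most $C\epsilon^{\gamma''}$. ∎

**Part (i).** Given $X$, the entries $T_j\sim N(a_j'U,1)$ are independent. For $d\ge2$, the weight

$$1\{0\le T_j\le1\}\,L_d(T_j)/\varphi(T_j-a_j'U),$$

multiplied by $Y$, therefore has conditional mean $b_{jd}(X)$. Its conditional second moment is at most $C(1+|X|^2)^Me^{(a_j'U)^2/2+|a_j'U|}$.

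Multiply the weight by $1_{\mathcal E}$ from Lemma 1, with $N=a_j'U/\omega_j$, $r=\omega_j^2$ and $\epsilon=\epsilon_l$. No trimming is needed if $\omega_j=0$. Conditioning on $N$ absorbs the polynomial factor into $e^{C_0|N|}$. Block $l$ then has mean squared error at most $C2^{-2l\tau}\epsilon_l^{\gamma'}$ for any $\gamma'<\gamma^0$, and the summation in (20) applies.

For the lower bound, Step 1 above gives $cn^{-\rho}$. If $\omega_j^2>1$, take binary outcomes with mean $\chi(t_j)1\{a_j'U>x_n\}$, where

$$x_n=2+\{2\omega_j^2\log n/(1+\omega_j^2)\}^{1/2}.$$

With $X$ observed, the divergence from the zero model per observation is at most

$$C\exp\{-x_n^2/(2\omega_j^2)-(x_n-1)^2/2\}=o(1/n).$$

The squared separation is $c\,\mathbb P(a_j'U>x_n)^2=n^{-2/(1+\omega_j^2)-o(1)}$, and the two-point argument applies.

**Part (ii).** Write $\Theta=\Theta_j$. Subtract both sides of the inequality in (8) from $I$ and invert. It becomes

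$$\Delta_x:=\frac{\sinh(x\Theta)\sinh\Theta}{\cosh((1-x)\Theta)}\preceq\Gamma^{-1}.$$

By the definition of $\Theta$,

$$2\,\Gamma^{1/2}(\sinh^2\Theta)\,\Gamma^{1/2}=I+(I+\Gamma)^{1/2}a_ja_j'(I+\Gamma)^{1/2}/\sigma_j^2 .$$

The largest eigenvalue of this matrix is $(1+\omega_j^2)/(1-h_j)$. Since $\Delta_1=\sinh^2\Theta$, we have $\gamma_j=1$ exactly when this eigenvalue is at most $2$, that is, when $\omega_j^2+2h_j\le1$.

Otherwise, put $x=2(1-h_j)/(1+\omega_j^2)<1$. Then $\Delta_x\prec x\sinh^2\Theta\preceq\Gamma^{-1}$, so $\gamma_j>x$.

For the other inequality, concavity of $\tanh$ gives

$$(I+\Gamma)^{-1}\succeq\gamma_j\tanh^2\Theta\succ\frac{\gamma_j}{2}\big\{I-(\cosh2\Theta)^{-1}\big\}.$$

Conjugating by $(I+\Gamma)^{1/2}$ yields $I\succ\frac{\gamma_j}2(I+\Gamma^{1/2}a_ja_j'\Gamma^{1/2})$. Hence $\gamma_j(1+\omega_j^2)<2$. ∎

### A.5. Proof of Theorem 5

We first specify $g_*$ and bound the error of $\hat z$ when $AA'$ is known. By (3),

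$$\mathbb E\hat z=\mathbb E\{g_*(V)\,Qb_1(X)\}.$$

Also $\mathbb E(|W_*|^2Y^2\mid V)$ is at most a constant times the sum over $j$ of the right side of (19).

If $k=1$, let $g_*$ solve (5) with $\epsilon=1/n$ for an entry of largest leverage. That entry has the largest $\beta_j$, so $\mathcal V(g_*)$ controls every term of the sum. The bias and variance bounds of Appendix A.3 give $\mathbb E|\hat z-Qb_1|^2\le Cn^{-\gamma'}$.

If $k\ge2$, fix $\gamma''\in(\gamma',\gamma_*)$ and let $g_*$ be the indicator that

$$(a_j'V)^2\le\gamma''(\omega_j^2+h_j)\log n\quad\text{for all }j.$$

For each $j$ with $a_j\ne0$, apply Lemma 1 to the standardized $a_j'V$, with $r=(\omega_j^2+h_j)/\sigma_j^2$ and $\epsilon=1/n$. Here $2/(1+r)=2(1-h_j)/(1+\omega_j^2)$. Summing over $j$ again gives $\mathbb E|\hat z-Qb_1|^2\le Cn^{-\gamma'}$.

Without effect modification, the taper of Theorem 3(iii) gives the bound $C/n$.

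Let $e_n^2$ be the rate claimed in the theorem. The change of measure in Appendix A.3 shows that $|\hat z-\hat Qb_1|=O_p(e_n)$ when $AA'$ is estimated. Theorem 4(ii) gives $\gamma_*\le\gamma$, so Theorem 3 yields $\sum_{d\ge2}|\hat b_d-b_d|^2=O_p(e_n^2)$.

By (7), $b_d=\sum_rB_r\int_0^1f_rL_d$. The $f_r$ are linearly independent modulo affine functions, so $\sum_{d\ge2}b_db_d'$ has rank $R$ and range $\mathcal B$. Its estimate has error $O_p(e_n)$. By the Davis–Kahan theorem, the projections onto $\hat{\mathcal B}$ and $\mathcal B$ differ by $O_p(e_n)$.

Let $\tilde b$ be the projection of $b_1\in\mathcal B$ onto $\hat{\mathcal B}$, so that $|\tilde b-b_1|=O_p(e_n)$. The map $Q$ is injective on $\mathcal B$, and $\hat Q\to Q$ in probability. Hence $|\hat Qb|\ge c|b|$ on $\hat{\mathcal B}$ with probability tending to one. On that event, the definition of $\hat b_1$ gives

$$c\,|\hat b_1-\tilde b|\le|\hat Q\hat b_1-\hat z|+|\hat Q\tilde b-\hat z|\le2|\hat Q\tilde b-\hat z|=O_p(e_n).$$

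Therefore

$$\|\hat s-(s-\bar s)\|^2=|\hat b_1-b_1|^2+\|\hat s^\perp-s^\perp\|^2=O_p(e_n^2).\qquad∎$$
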